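# One Likelihood Budget for All States: Finite-Sample Robust Bounds on the Cost of a Fixed Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust planners for Stochastic Shortest Path problems (SSPs) usually obtain a statistical guarantee by making their set of models large enough to contain the true one. The confidence thresholds this requires grow with the number of states. We show that a much smaller set suffices to bound the cost of a policy.

Fix a proper policy and the number of independent samples at each state before seeing the data. An opponent may edit each observed count by $O(\log(1/\alpha))$, then choose any model whose log-likelihood, *summed over all states*, is within $\log(2/\alpha)$ of the maximum. We prove that the resulting worst-case cost is at least the true cost with probability at least $1-\alpha$. This holds for every finite problem, whatever its cycles, costs and sample sizes. The budget is optimal to leading order as $\alpha\to0$, and some editing is necessary. The constant in the editing allowance is absolute but large.

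# 1 Introduction

The transition probabilities of a planning problem are often estimated from samples. Robust planning accounts for the estimation error by letting an opponent choose the worst model in a set of plausible ones [Givan *et al.*, 2000; Nilim and El Ghaoui, 2005].

Buffet and Aberdeen [2005] make Real-Time Dynamic Programming robust in this sense, using a 95% confidence interval for each transition. Their experiments raise two questions. First, with thousands of intervals some will miss, so what does the computed cost guarantee? Second, their opponent may exploit every interval at once, and multiplies the mountain-car cost by more than 2.5. Is so much pessimism needed? They leave open whether a planner can use the probability distribution over models, rather than only a set.

Earlier work offers three kinds of guarantee.

- **Coverage of the whole model.** The error probability is divided among transitions or state-action pairs [Ashok *et al.*, 2019; Meggendorfer *et al.*, 2024; Kueffner *et al.*, 2026]. Alternatively, one uses a joint likelihood region whose threshold grows with the number of parameters [Wiesemann *et al.*, 2013].
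- **Bayesian bounds on the value.** Petrik and Russel [2019] observe that covering the model is unnecessary. Their guarantee and that of Lobo *et al.* [2023] still divide the error probability among states.
- **Asymptotic bounds on the value.** For a fixed problem and growing samples, a single quantity needs a likelihood threshold with only one degree of freedom [Wilks, 1938]. This principle is used in system reliability [Myhre and Saunders, 1968], robust optimization [Duchi *et al.*, 2021] and policy evaluation [Dai *et al.*, 2020]. The limit theorem does not cover problems that are large relative to the sample size.

Our aim is to obtain the small threshold of the third approach with the finite-sample validity of the first. We give the opponent one likelihood budget to share among all states. Shared budgets of other kinds appear in [Mannor *et al.*, 2012]. Our contribution is to prove that a budget of $\log(2/\alpha)$, with a bounded edit to each count, suffices on every finite problem. To our knowledge, no earlier finite-sample guarantee for general SSPs has a total budget independent of problem size.

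Section 2 fixes notation, and Section 3 states the results. Section 4 gives examples of the gain and of the need for our hypotheses. Complete proofs are in the appendices.

# 2 Background

## 2.1 Stochastic Shortest Path Problems

Once a stationary policy is fixed, an SSP is a Markov chain with a finite set $S$ of non-goal **states**, a start state $s_0$ and a goal. State $s$ has a finite list $E_s$ of **outcomes**. Outcome $e$ has a known successor $e^+$ and a known real **cost** $c_e$.

A **model** $q$ gives a distribution on each $E_s$. It is **proper** if the goal is reached from $s_0$ with probability one. We write $J_q(s)$ for the expected total cost from $s$, which is zero at the goal, and put $J_q=J_q(s_0)$. Let $d_s(q)$ be the expected number of visits to $s$. The **residual** of $e\in E_s$ is
$$x_e(q)=c_e+J_q(e^+)-J_q(s).$$
Bellman's equation says that $\sum_{e\in E_s}q_ex_e(q)=0$. If two models reach the goal from every state, subtracting their equations gives
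$$J_{q'}-J_q=\sum_s d_s(q')\sum_{e\in E_s}(q'_e-q_e)\,x_e(q).\tag{1}$$

## 2.2 Models Obtained from Statistics

The true model $p$ is unknown and proper. Some listed outcomes may have probability zero.

At each state we draw $n_s\ge1$ outcomes from $p$, all independently. The policy and the numbers $n_s$ do not depend on these samples. Let $N_e$ be the count of outcome $e$, and let $\hat p_e=N_e/n_s$.

Two quantities describe the sensitivity of the cost to the data:
$$V(q)=\sum_s\frac{d_s(q)^2}{n_s}\sum_{e\in E_s}q_e\,x_e(q)^2,\qquad B(q)=\sum_s\frac{d_s(q)}{n_s}\sum_{e\in E_s}|x_e(q)|.$$
The first is the usual first-order variance of the estimated cost [Mannor *et al.*, 2007]. The second is the first-order effect of changing every count by one.

# 3 Robust Evaluation with a Shared Budget

**The Opponent's Models.** Fix an editing allowance $K$ and a budget $\rho$. For a nonnegative vector $C$ on $E_s$, write $|C|$ for its sum. The price of model $q$ at state $s$ is
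$$D_s(q)=\min\Big\{\sum_{e\in E_s}C_e\log\frac{C_e}{|C|\,q_e}\ :\ C\ge0,\ |C_e-N_e|\le K\text{ for all }e\Big\},$$
where terms with $C_e=0$ are zero. This is the log-likelihood lost by using $q$ instead of the best fit to the edited counts. Under a uniform prior, it is also the loss in log posterior density. Define
$$\mathcal M=\Big\{q:\sum_sD_s(q)\le\rho\Big\},\qquad \overline J=\sup\{J_q:q\in\mathcal M,\ q\text{ proper}\},$$
and let $\underline J$ be the corresponding infimum.

## 3.1 Validity

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For every problem and sampling plan as in Section 2, every $\rho\ge1$ and every $K\ge c_0\rho$,*
$$\Pr\big(\overline J<J_p\big)\le\Big(1+\frac{c_0\rho}{K}\Big)e^{-\rho}\le2e^{-\rho}.$$
*The same bound holds for $\Pr(\underline J>J_p)$.*

For $\alpha\le1/2$, the choice $\rho=\log(2/\alpha)$ and $K=c_0\rho$ therefore gives confidence $1-\alpha$. No bound on the costs, the horizon or the smallest transition probability is needed. When many states are well sampled, the true model will typically lie outside $\mathcal M$.

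*Proof outline (complete proof in Appendix A).* The sign of $J_q-J_p$ is that of a weighted sum of local errors. By the matrix-tree theorem, a small relative change in one count causes only a small relative change in each weight, even when the chain has cycles.

We let the opponent spend its budget in proportion to these weights. Outside an exceptional event, if it fails to reach $J_p$, then a certain likelihood ratio exceeds $e^\rho$.

The alternative model in that ratio depends on the data, so the ratio need not have mean one. Its mean is instead the expected number of fixed points of a random map on datasets. Stability of the weights bounds this number by $1+O(\rho/K)$. □

**Intervals.** Every set containing $\mathcal M$ inherits the guarantee. In particular, the normal intervals used by Buffet and Aberdeen need no correction for the number of states, once they are widened as follows.

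**Corollary 1.** *Let $\alpha\le1/2$ and $z=\sqrt{2\log(2/\alpha)}$. For a suitable absolute constant $c_1$, give each $e\in E_s$ the interval*
$$\hat p_e\pm\Big(z\sqrt{\hat p_e(1-\hat p_e)/n_s}+c_1|E_s|z^2/n_s\Big).$$
*With probability at least $1-\alpha$, the supremum of $J_q$ over proper models within these intervals is at least $J_p$.*

**Planning.** Suppose now that every state-action pair is sampled a fixed number of times. Let $J^*$ be the least cost of a proper deterministic stationary policy. Superscripts indicate the policy being evaluated.

**Corollary 2.** *Let $\pi$ be such a policy, chosen independently of these samples, for example from a pilot sample. Take $\alpha\le1/2$, $\rho=\log(2/\alpha)$ and $K=c_0\rho$. With probability at least $1-2\alpha$,*
$$\min_{\pi'}\underline J^{\pi'}\le J^*\le J_p^\pi\le\overline J^\pi.$$

*Proof.* Apply the upper bound of Theorem 1 to $\pi$, and the lower bound to one fixed optimal policy. □

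The optimistic bound thus needs no correction for optimizing over policies.

## 3.2 Margin and Computation

The shared constraint couples the states, so maximizing over $\mathcal M$ is not a convex problem in general. We can relax it as follows.

Let $\mathcal C_s$ be the polytope of normalized edited count vectors $C/|C|$. Define
$$\widetilde D_s(q)=\Big(\sum_{e\in E_s}(N_e-K)_+\Big)\min_{\tilde p\in\mathcal C_s}\mathrm{KL}(\tilde p\,\|\,q),$$
with $0\cdot\infty=0$. This function is convex and at most $D_s$. The set $\mathcal R=\{q:\widetilde D_s(q)\le\rho\text{ for all }s\}$ constrains each state separately.

If some model in $\mathcal R$ leaves a state unable to reach the goal, put $\overline J_{\rm cvx}=\infty$. Otherwise compute $\bar d_s=\max_{q\in\mathcal R}d_s(q)$, which is an ordinary robust policy evaluation, and put
$$\overline J_{\rm cvx}=\max\Big\{J_q:q\in\mathcal R,\ \sum_{s:\bar d_s>0}\frac{d_s(q)}{\bar d_s}\widetilde D_s(q)\le\rho\Big\}.$$

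**Proposition 1.**

1. *We always have $\overline J\le\overline J_{\rm cvx}$. When finite, $\overline J_{\rm cvx}$ is the value of a convex program with one variable per outcome.*
2. *Suppose that $n_s\ge2K|E_s|$ for all $s$, and that every model in $\mathcal M$ reaches the goal from every state. Then*
$$\overline J-J_{\hat p}\le\pi\sqrt{2\rho\sup_{\mathcal M}V}+2K\sup_{\mathcal M}B.$$
3. *Fix $\rho>0$, $K$, and a problem with all $p_e>0$ and all states reachable. Let every $n_s$ grow proportionally to $n$. Then both $\overline J$ and $\overline J_{\rm cvx}$ equal*
$$J_{\hat p}+\sqrt{2\rho V(p)}+o_P(n^{-1/2}).$$

In the setting of part 3, assume $V(p)>0$. The central limit theorem then shows that the failure probability tends to $1-\Phi(\sqrt{2\rho})$, where $\Phi$ is the standard normal distribution function. Whatever the fixed allowance $K$, confidence $1-\alpha$ requires
$$\rho\ge\tfrac12\Phi^{-1}(1-\alpha)^2=\log(1/\alpha)-O(\log\log(1/\alpha))$$
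as $\alpha\to0$. The budget of Theorem 1 is therefore optimal to leading order.

# 4 Examples

## 4.1 Corridor

Consider $H$ states in a row. Each step costs zero or one with equal probability and is sampled $n$ times. For large $n$, giving each state a budget $\log(H/\alpha)$ produces a margin of about $H\sqrt{\log(H/\alpha)/(2n)}$. A joint region covering the true model needs a budget of about $H/2$ when $H$ is large, and has a margin of about $H/(2\sqrt n)$.

Here $V\le H/(4n)$ and $B\le H/n$ for every model. With $K=c_0\rho$ and $n\ge4K$, Proposition 1 bounds our margin by
$$O\big(\sqrt{H\rho/n}+H\rho/n\big).$$
If $H\ge1/\varepsilon$, a margin of $\varepsilon H$ thus needs $O(\rho/\varepsilon)$ samples per state. Both covering methods need at least order $1/\varepsilon^2$.

## 4.2 Ladder

Editing cannot be omitted. Consider $H$ states, each of which advances with probability $1/2$ and otherwise goes to the goal. The last advance costs one and everything else is free, so $J_p=2^{-H}$.

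Fix $n$ and $\rho$, and take $K=0$. Let $Z$ count the states where no advance was observed. At such a state, an advance probability $a$ has price $-n\log(1-a)\ge na$. The arithmetic-geometric mean inequality gives
$$\overline J\le\big(\rho/(nZ)\big)^Z.$$
Since $Z/H\to2^{-n}$, we obtain $\Pr(\overline J<J_p)\to1$ as $H\to\infty$.

## 4.3 Many Actions

The upper bound cannot be applied without correction to a policy selected on the same data. Consider one state with $m$ identical actions, each ending with a fair cost of zero or one. For fixed, sufficiently large $n$, their bounds fail independently with positive probability. The smallest bound then fails with probability tending to one as $m$ grows. For $m$ policies listed in advance, the budget $\log(2m/\alpha)$ restores validity.

# 5 Discussion and Conclusion

The constant $c_0$ is large, of order $10^5$ in the proof as written. Theorem 1 determines how the budget must scale, but it gives no useful numerical bound at the 1000 samples per pair used by Buffet and Aberdeen. We do not know the smallest valid $K$, or whether it must grow with $\rho$.

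The guarantee concerns one policy, one start state and sample sizes fixed in advance. Methods that cover the whole model, such as that of Kueffner *et al.* [2026], also allow adaptive sampling and later changes of objective. Our theorem does not.

**Conclusion.** To certify the cost of a fixed proper policy, a robust opponent needs a total likelihood budget and an editing allowance that depend only on the confidence level. Its first-order margin then comes from adding the variances of the local errors, whereas separate constraints add their standard deviations.

# A Complete Proof of Theorem 1

Negating the costs exchanges the two claims, so we treat $\overline J$. All constants hidden in $O$ and $\Omega$ are absolute. Put
$$b=K/30,\qquad\kappa=2\rho/b.$$
By taking $c_0$ large, we may assume $b\ge1$ and $\kappa\le1/1024$.

We construct a model $q\in\mathcal M$ from the data and from $p$. Outcomes with $p_e=0$ receive $C_e=q_e=0$. States unreachable under $p$ receive their empirical distributions. Neither uses any budget, and we discard both. Write $x_e=x_e(p)$ and $\mu_e=n_sp_e>0$.

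## A.1 The Sign of the Error

Positive weights $w_e$ define a proper model $q$ by normalization at each state.

**Lemma 1.** *There are nonzero polynomials $F_s$ with nonnegative coefficients such that $J_q-J_p$ has the sign of*
$$T(w)=\sum_sF_s(w)\sum_{e\in E_s}w_ex_e.$$
*Each monomial of $F_s$ contains one variable from every state other than $s$, to the first power, and none from $s$.*

*Proof.* Define the matrix
$$L_{st}=\mathbf 1\{s=t\}\sum_{e\in E_s}w_e-\sum_{e\in E_s:\,e^+=t}w_e.$$
Bellman's equations show that $g(s)=J_q(s)-J_p(s)$ satisfies $(Lg)_s=\sum_{e\in E_s}w_ex_e$. Put $F_s=\det(L)\,(L^{-1})_{s_0s}$, so that $T=\det(L)\,g(s_0)$.

By the all-minors matrix-tree theorem [Chaiken, 1982], $\det L$ is the total weight of spanning trees directed toward the goal, which is positive. Likewise, $F_s$ is the total weight of spanning forests directed toward the two roots $s$ and the goal, with $s_0$ in the tree of $s$. Here a weight is the product of the variables on the edges used. Finally, $F_s>0$ because $s$ is reachable. □

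Comparing monomials gives
$$\Big|\log\frac{F_s(w')}{F_s(w)}\Big|\le\sum_e\Big|\log\frac{w'_e}{w_e}\Big|.\tag{2}$$

The next lemma shows that these weights cannot concentrate on the states whose data are exceptional. It uses the leave-one-out idea of stability arguments [Bousquet and Elisseeff, 2002; Bassily *et al.*, 2016]. Norms of random variables are $L^p$ norms.

**Lemma 2.** *Suppose the pairs $((C_e)_{e\in E_s},R_s)$ are independent across states, with $C_e>0$ and $R_s\ge0$. Let $\sigma_s\ge0$ be deterministic and $M\ge1$. If $\|\mathbb EC_e/C_e\|_2\le M$ and $\|R_s\|_2\le\varepsilon\sigma_s$ for all $e$ and $s$, then*
$$\Pr\Big(\sum_sF_s(C)R_s>\tfrac1{20}\sum_sF_s(C)\sigma_s\Big)\le20M\varepsilon.$$

*Proof.* The case where every $\sigma_s$ is zero is trivial. Otherwise let $G=\sum_tF_t(C)\sigma_t>0$.

Condition on all states other than $s$, and write $\mathbb E_s$ for the conditional expectation. Then $F_s$ is fixed, and $G=a_0+\sum_{e\in E_s}a_eC_e$ with nonnegative coefficients. Let $\bar G=\mathbb E_sG$. By convexity of $t\mapsto1/t$,
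$$\frac{\bar G}{G}\le\frac{a_0}{\bar G}+\sum_{e\in E_s}\frac{a_e\mathbb EC_e}{\bar G}\cdot\frac{\mathbb EC_e}{C_e}.$$
The right side is a convex combination, so its conditional $L^2$ norm is at most $M$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E_s\frac{F_sR_s}{G}\le M\varepsilon\frac{F_s\sigma_s}{\bar G}\le M\varepsilon\,\mathbb E_s\frac{F_s\sigma_s}{G}.$$
Taking expectations and summing gives $\mathbb E[\sum_sF_sR_s/G]\le M\varepsilon$. Apply Markov's inequality. □

## A.2 Editing the Counts

Call $e$ **frequent** if $\mu_e\ge10b$, and **rare** otherwise. Let $E_s^f$ and $E_s^r$ be the two classes at $s$. For a set of outcomes $E$, write $\mu(E)$ for the sum of its $\mu_e$, and similarly for other vectors.

Put $y_e=0$ for rare outcomes. For $e\in E_s^f$, put
$$y_e=x_e-\frac{\sum_{e'\in E_s^f}\mu_{e'}x_{e'}}{\mu(E_s^f)}.$$
Thus $\sum_{e\in E_s}\mu_ey_e=0$. Define the edited counts by
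$$C_e=\begin{cases}\max\{b,\ N_e+b\operatorname{sgn}y_e\}&e\text{ frequent},\\ \max\{3\mu_e,\ N_e-K\}&e\text{ rare},\ x_e\ge0,\\ \max\{\mu_e/3,\ N_e-K\}&e\text{ rare},\ x_e<0.\end{cases}$$
They are positive, within $K$ of $N_e$, and 1-Lipschitz in $N_e$. Frequent outcomes also satisfy $|C_e-N_e|\le b$ and $C_e\ge N_e/2$.

We need two deterministic scales and some error terms. In these definitions, unmarked sums run over $E_s$:
$$\sigma_s=\sum|y_e|,\qquad \sigma'_s=\sum_{e\in E_s^r}\mu_e|x_e|,$$
$$I_s=\frac{\sum N_e|y_e|}{\sum\mu_e|y_e|}\sum\frac{\mu_e|y_e|}{C_e},\qquad \zeta_s=\Big(\Big|\frac{N(E_s^f)}{\mu(E_s^f)}-1\Big|-\frac14\Big)_+,$$
$$R_s=(I_s-2\sigma_s)_++\sum|y_e|\mathbf 1\{N_e<2b\},$$
$$R'_s=\sum_{e\in E_s^r}\big(2\zeta_s\mu_e+(N_e-K)_+\big)|x_e|.$$
Set $I_s=0$ if $\sigma_s=0$, and $\zeta_s=0$ if $E_s^f$ is empty. Call the data **regular** if
$$\sum_sF_s(C)R_s\le\tfrac1{20}\sum_sF_s(C)\sigma_s,\qquad\sum_sF_s(C)R'_s\le\tfrac1{20}\sum_sF_s(C)\sigma'_s.\tag{3}$$

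**Lemma 3.** *The data are irregular with probability $O(e^{-\Omega(K)})$.*

*Proof.* We check the hypotheses of Lemma 2 with $M=O(1)$ and $\varepsilon=O(e^{-\Omega(K)})$.

Let $N$ be binomial with mean $\mu\ge10b$, and call it atypical if $|N-\mu|>\mu/4$. Chernoff's bound gives this event probability at most $2e^{-\mu/48}$. Also $\|N/\mu\|_8=O(1)$. Hence $\zeta_s$, and $\mathbf 1\{N_e<2b\}$ for frequent $e$, have $L^2$ norm $O(e^{-\Omega(K)})$.

For frequent $e$, we have $C_e\ge0.65\mu_e$ when $N_e$ is typical, and $C_e\ge1$ always. Therefore
$$\|\mu_e/C_e\|_8\le1/0.65+\mu_e(2e^{-\mu_e/48})^{1/8}=O(1).$$
Since $\mathbb EC_e\le1.1\mu_e$, this bounds $\|\mathbb EC_e/C_e\|_2$.

The ratio $I_s/\sigma_s$ is a fixed convex combination of the products $(N_{e'}/\mu_{e'})(\mu_e/C_e)$ over frequent $e,e'$. Such a product is below 2 if both counts are typical. By Hölder's inequality, its excess over 2 has $L^2$ norm at most
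$$\|N_{e'}/\mu_{e'}\|_8\,\|\mu_e/C_e\|_8\,\Pr(\text{either count is atypical})^{1/4}=O(e^{-\Omega(K)}).$$
This proves the required bound on $R_s$.

For rare $e$, use $\mu_e<K/3$ and $\Pr(N_e=k)\le\mu_e^k/k!$ to obtain
$$\mathbb E(N_e-K)_+^2\le\mu_e^2\sum_{k>K}k^2(k/3)^{k-2}/k!\le9\mu_e^2\sum_{k>K}(\mathrm e/3)^k.$$
So $\|(N_e-K)_+\|_2=\mu_e\,O(e^{-\Omega(K)})$, which gives the bound on $R'_s$. It also gives $\mathbb EC_e=O(\mu_e)$, while $C_e\ge\mu_e/3$. Apply Lemma 2 twice. □

## A.3 Spending the Budget

Let $u$ be a vector supported on frequent outcomes, with $\|u\|_1=\sum_e|u_e|\le\kappa$. As in empirical likelihood [Owen, 2001], use the weights
$$w_e=\frac{C_e}{1-u_e}.$$
Let $h(t)=t/(1-t)+\log(1-t)$. This function is nonnegative and convex on $(-1,1)$, with $h(0)=0$. At each state, $|C|\log(|w|/|C|)\le|w|-|C|$. The normalized model therefore satisfies
$$\sum_sD_s(q)\le\sum_eC_eh(u_e).\tag{4}$$

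By (2), $|\log(F_s(w)/F_s(C))|\le1/19$. For regular data, (3) thus implies
$$\sum_sF_s(w)R_s\le\tfrac1{10}\sum_sF_s(w)\sigma_s,\qquad\sum_sF_s(w)R'_s\le\tfrac1{10}\sum_sF_s(w)\sigma'_s.\tag{5}$$

**Rare Outcomes.** Let $\beta_s=w(E_s^f)/\mu(E_s^f)$, or $\beta_s=1$ if $E_s^f$ is empty. Since $\sum_{e\in E_s}\mu_ex_e=0$,
$$\sum_{e\in E_s}w_ex_e=\sum_{e\in E_s}w_ey_e+\sum_{e\in E_s^r}(C_e-\beta_s\mu_e)x_e.$$
Editing changes the total frequent count by at most $\mu(E_s^f)/10$. Hence $0.6-2\zeta_s\le\beta_s\le1.5+2\zeta_s$. By the definition of the rare edits, the last sum is at least $\sigma'_s/4-R'_s$. For regular data, (5) now gives
$$T(w)\ge\sum_sF_s(w)\sum_{e\in E_s}w_ey_e.\tag{6}$$

If every $\sigma_s$ is zero, take $u=0$. Then (4), (6) and Lemma 3 prove the theorem. From now on, assume that some $\sigma_s$ is positive.

**Frequent Outcomes.** For two datasets $\omega,\omega'$ with edited counts $C,C'$, define the pseudometric
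$$\delta(\omega,\omega')=\sum_e|\log(C'_e/C_e)|.$$

**Lemma 4.** *For every dataset one can choose $\lambda>0$ and $\theta_s>0$ such that, with $u_e=\theta_sy_e$ for $e\in E_s$,*
$$\|u\|_1\le\kappa,\qquad\theta_s=\lambda F_s(w),\qquad\sum_eC_eh(u_e)+\frac b2\|u\|_1=\rho.\tag{7}$$
*Any such choices satisfy $\max_s|\log(\theta_s(\omega')/\theta_s(\omega))|\le4\delta(\omega,\omega')$.*

*Proof.* Given $u$ in the ball $\|u\|_1\le\kappa$, form $w$ and consider the ray $(\lambda F_s(w)y_e)_e$. Along this ray, the left side of the last equation in (7) increases strictly from zero. It is at least $\rho$ on the boundary of the ball. Map $u$ to the unique point of the ray in the ball where it equals $\rho$. This map is continuous, so Brouwer's theorem gives a fixed point.

For two datasets, let $\Delta=\max_s|\log(\theta'_s/\theta_s)|$ and $\delta=\delta(\omega,\omega')$. Since $|u'_e-u_e|\le\Delta\max\{|u_e|,|u'_e|\}$,
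$$\sum_e|\log(w'_e/w_e)|\le\delta+\frac{2\kappa\Delta}{1-\kappa}\le\delta+\Delta/8.$$
By (2), the numbers $\log(\theta'_s/\theta_s)$ lie in an interval of length $2\delta+\Delta/4$.

Suppose $\theta'_s\ge t\theta_s$ for every $s$, with $t\ge1$. Convexity gives $h(u'_e)\ge t\,h(u_e)$, and $C'_e\ge e^{-\delta}C_e$. The last equation in (7) then gives $\rho\ge te^{-\delta}\rho$. Hence the smallest log-ratio is at most $\delta$. By symmetry, the largest is at least $-\delta$. It follows that $\Delta\le3\delta+\Delta/4$. □

Fix these choices. By (4) and (7), the resulting model belongs to $\mathcal M$. Define
$$\Lambda=\prod_e(1-u_e)^{N_e}.$$

**Lemma 5.** *If the data are regular and $\overline J<J_p$, then $\Lambda>e^\rho$.*

*Proof.* By (6) and (7),
$$\lambda T(w)\ge\sum_ew_eu_e=\sum_eC_eh(u_e)-\sum_e(C_e-N_e)\log(1-u_e)-\log\Lambda.$$
Consider the term $-(C_e-N_e)\log(1-u_e)$ for a frequent outcome. If $N_e\ge2b$, then $C_e-N_e=b\operatorname{sgn}u_e$, and the term is at least $0.9b|u_e|$. Otherwise it is at least $-1.1b|u_e|$.

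By (5), outcomes of the second kind carry at most a tenth of $\|u\|_1=\sum_s\theta_s\sigma_s$. These terms therefore sum to at least $0.7b\|u\|_1$. Thus $\lambda T(w)\ge\rho-\log\Lambda$. Finally, $J_q\le\overline J<J_p$ forces $T(w)<0$ by Lemma 1. □

## A.4 Counting Fixed Points

It remains to bound the mean of $\Lambda$. The next lemma is a discrete counterpart of change-of-measure formulas for shifts that depend on the whole sample [Ramer, 1974]. It serves the same purpose as concentration bounds for stable algorithms [Bousquet *et al.*, 2020].

**Lemma 6.** $\mathbb E[\Lambda\,\mathbf 1\{\text{regular}\}]\le(1-512\kappa)^{-1}$.

*Proof.* Condition on which samples are rare and on their values. The other samples are independent. At state $s$ they have law $p^f_e=\mu_e/\mu(E_s^f)$. A dataset $\omega$ now means an assignment of outcomes to these samples.

*A coupling.* For each remaining sample $i$, belonging to state $s$, independently draw:

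- an outcome $A_i$ from $p^f$;
- an outcome $A'_i$ with probabilities proportional to $\mu_e(-y_e)_+$;
- a number $U_i$ uniform on $(0,1)$.

Put $t_i=U_i/y_{A_i}$ if $y_{A_i}>0$, and $t_i=\infty$ otherwise. When $\sigma_s=0$, every $t_i$ is infinite and $A'_i$ is not needed.

Define the dataset $Y(\theta)$ by taking $A'_i$ if $t_i\le\theta_s$, and $A_i$ otherwise. Because $\sum_ep^f_ey_e=0$, its samples are independent with laws $p^f_e(1-\theta_sy_e)$, provided all $\theta_sy_e\le1$. The conditional expectation we must bound is therefore
$$\sum_{\omega\text{ regular}}\Pr\big(Y(\theta(\omega))=\omega\big).\tag{8}$$

*Isolated fixed points.* For a regular $\omega$, evaluate $C$ and $\theta$ at $\omega$ and put
$$r_i=|t_i/\theta_s-1|,\qquad m(r)=\sum_{i:\,r_i\le r}\Big(\frac1{C_{A_i}}+\frac1{C_{A'_i}}\Big).$$
Call $\omega$ **isolated** if $Y(\theta(\omega))=\omega$ and $m(r)<r/32$ for every $r\in(0,1]$.

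We claim that at most one dataset is isolated. Switching sample $i$ between $A_i$ and $A'_i$ changes each of the two edited counts by at most one. Also $|\log(1+t)|\le2|t|$ for $|t|\le1/2$. So switching any samples with $r_i\le r\le1$ moves an isolated dataset by at most $2m(r)$ in the pseudometric $\delta$.

Suppose $\omega$ and $\omega'$ are both isolated. Each is within distance less than $1/16$ of $Y(0)$, so $\delta=\delta(\omega,\omega')<1/8$. Lemma 4 gives
$$r:=\max_s|\theta_s(\omega')/\theta_s(\omega)-1|\le8\delta<1.$$
A sample on which the datasets differ has $t_i$ between $\theta_s(\omega)$ and $\theta_s(\omega')$, hence $r_i\le r$. If $r>0$, then
$$\delta\le2m(r)<r/16\le\delta/2,$$
which is impossible. Thus $r=0$, and $\omega=Y(\theta(\omega))=Y(\theta(\omega'))=\omega'$.

*Most fixed points are isolated.* Fix a regular $\omega$ and condition on $Y(\theta(\omega))=\omega$. The triples $(A_i,A'_i,U_i)$ remain independent across samples. Consider a sample whose observed outcome is $e$.

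- If $y_e>0$, then $A_i=e$, the outcome $A'_i$ keeps its law, and $t_i$ is uniform on $(\theta_s,1/y_e)$.
- If $y_e<0$, the sample was switched with probability $|u_e|/(1+|u_e|)$. In that case $A'_i=e$, the law of $A_i$ is proportional to $\mu_{e'}(y_{e'})_+$, and $t_i$ is independently uniform on $(0,\theta_s)$. Otherwise $t_i=\infty$.
- If $y_e=0$, then $t_i=\infty$.

In every case $\Pr(r_i\le1)\le2|u_e|$. Given $r_i\le1$, the number $r_i$ is uniform on $(0,1)$ and independent of $(A_i,A'_i)$. One member of this pair is $e$. The other is an outcome $e'$ for which $y_{e'}$ has the opposite sign, chosen with probability $2\mu_{e'}|y_{e'}|/\sum_{E_s}\mu|y|$.

Summing over samples, and using $N_e\le2C_e$ for frequent outcomes, gives
$$\mathbb E\,m(1)\le\sum_s\theta_s(4\sigma_s+4I_s)\le\sum_s\theta_s(12\sigma_s+4R_s)\le16\kappa.$$
The last step uses (5) and (7).

Now condition also on the set $\{i:r_i\le1\}$ and on its pairs $(A_i,A'_i)$. The corresponding $r_i$ are independent and uniform. Hence $m(r)/r$ is a nonnegative martingale as $r$ decreases from one. By Doob's maximal inequality, $\omega$ fails to be isolated with probability at most $32\,\mathbb E\,m(1)\le512\kappa$.

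Each term of (8) is therefore at most $\Pr(\omega\text{ is isolated})/(1-512\kappa)$. These events are disjoint, which proves the lemma. □

**End of the Proof.** Lemmas 3, 5 and 6, with Markov's inequality, give
$$\Pr(\overline J<J_p)\le(1+1024\kappa)e^{-\rho}+O(e^{-\Omega(K)}).$$
Recall that $\kappa=60\rho/K$. When $K/\rho$ exceeds a sufficiently large absolute constant, the last term is $O(e^{-\rho}/K)$. Increasing $c_0$ if necessary proves Theorem 1. □

# B Proofs of the Remaining Results

## B.1 Corollary 1

Take $\rho=z^2/2$ and $K=c_0\rho$. It suffices to show that the intervals contain every model in $\mathcal M$.

Fix a state and write $n=n_s$ and $k=|E_s|$. If $n<2kK$, a sufficiently large $c_1$ makes its intervals contain $[0,1]$.

Otherwise, let $C$ attain $D_s(q)\le\rho$, and put $\tilde p=C/|C|$. Then $|C|\ge n-kK\ge n/2$ and $|\tilde p_e-\hat p_e|\le4kK/n$. Merging all outcomes other than $e$ shows that the binary divergence satisfies $\mathrm{kl}(\tilde p_e,q_e)\le\rho/|C|$.

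The formula $\mathrm{kl}(a,a')=\int_a^{a'}\frac{t-a}{t(1-t)}\,dt$ gives
$$\mathrm{kl}(a,a')\ge\frac{(a'-a)^2}{2\big(a(1-a)+|a'-a|\big)}.$$
Consequently,
$$|q_e-\tilde p_e|\le\sqrt{2\rho\,\tilde p_e(1-\tilde p_e)/|C|}+2\rho/|C|.$$
Since $\rho\le K\le n$, these estimates yield $|q_e-\hat p_e|\le z\sqrt{\hat p_e(1-\hat p_e)/n}+O(kK/n)$. □

## B.2 Proposition 1

**Part 1.** Every model in $\mathcal M$ is feasible for the relaxation, because $\widetilde D_s\le D_s$ and $d_s(q)\le\bar d_s$.

Use the flow variables $f_e=d_s(q)q_e\ge0$, and write $f_s=\sum_{e\in E_s}f_e$. The objective $\sum_ec_ef_e$ is linear, as are the conservation constraints
$$f_s=\mathbf 1\{s=s_0\}+\sum_{e:\,e^+=s}f_e.$$
The function $G_s(f)=f_s\widetilde D_s((f_e/f_s)_{e\in E_s})$, taken to be zero when $f_s=0$, is the perspective of a convex function. It is therefore convex. The remaining constraints are $G_s(f)\le\rho f_s$ and $\sum_{s:\bar d_s>0}G_s(f)/\bar d_s\le\rho$.

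Conversely, a feasible flow defines a model in $\mathcal R$, with any admissible distribution where $f_s=0$. That model reaches the goal from every state. Its conservation equations thus have a unique solution, so $f_s=d_s(q)$.

**Part 2.** Take $q\in\mathcal M$, edited counts $C$ attaining its prices, and their normalization $\tilde p$. Write $C_s$ for the edited vector at state $s$.

First move the counts linearly from $N$ to $C$. The normalized models stay in $\mathcal M$, and the total count at $s$ stays at least $n_s/2$. By (1), the derivative of the cost is at most $2K\sup_{\mathcal M}B$.

Next put $q^t=\tilde p+t(q-\tilde p)$ and
$$\chi_t^2=\sum_s|C_s|\sum_{e\in E_s}(q_e-\tilde p_e)^2/q^t_e,$$
omitting outcomes where both models vanish. The function $t\mapsto\sum_s|C_s|\,\mathrm{KL}(\tilde p_s\,\|\,q^t_s)$ is convex and increases from zero to at most $\rho$. Its derivative is $t\chi_t^2$. Thus $q^t\in\mathcal M$ and $t(1-t)\chi_t^2\le\rho$. By (1) and the Cauchy–Schwarz inequality,
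$$\Big|\frac{d}{dt}J_{q^t}\Big|\le\sqrt{2V(q^t)}\,\chi_t\le\sqrt{\frac{2\rho\sup_{\mathcal M}V}{t(1-t)}}.$$
Integrating over $(0,1)$ gives the factor $\pi$.

**Part 3.** We have $\hat p\to p$ in probability. By Pinsker's inequality, all models in $\mathcal R$ lie within $O(n^{-1/2})$ of $\hat p$. With probability tending to one, they all have full support and reach the goal from every state.

Uniformly over $\mathcal R$, we have $d_s(q)/\bar d_s\to1$ in probability. Both $D_s(q)$ and $\widetilde D_s(q)$ equal
$$\frac{n_s}{2}\sum_{e\in E_s}\frac{(q_e-\hat p_e)^2}{p_e}+o_P(1).$$
Also, by (1),
$$J_q-J_{\hat p}=\sum_sd_s(p)\sum_{e\in E_s}(q_e-\hat p_e)x_e(p)+o_P(n^{-1/2}).$$
Under the limiting quadratic constraint, the Cauchy–Schwarz inequality bounds the linear term by $\sqrt{2\rho V(p)}$. Equality holds when $q_e-\hat p_e$ is proportional to $d_s(p)p_ex_e(p)/n_s$. This direction is admissible because it sums to zero at each state. □
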